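# Regression Adjustment for Sequential Randomized Experiments with Many Stages and Many Predictions: A Sharp Threshold for Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint regression adjustment gives Wald inference for the mean outcome under a treatment path at the oracle variance, the smallest variance attainable by stagewise linear combinations of possibly misspecified predictions. Its theory assumes a fixed number of stages and three adjustment variables per stage. We let both grow. Suppose stage $t$ has $d_t$ predictions and $n_t$ units are expected to follow the path through that stage. Under leverage and moment conditions, we construct an exactly unbiased estimator that gives Wald inference at the oracle variance when $\max_t d_t/n_t\to0$. An early stage may therefore use far more predictions than there are units completing the path. For designs with history-independent assignment probabilities bounded away from zero and one, the condition is also necessary, for every estimator. The minimax relative cost of learning the adjustment is then of order $\max_t d_t/n_t$, so all stages together cost as much as the hardest single stage. We also recover the fixed-horizon theorem and extend inference to contrasts between paths.

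## 1 Introduction

Online platforms and digital health studies randomize the same users repeatedly, and at each stage they may hold many predictions of the final outcome. Anonymous (2026), henceforth JRA, show how to use such predictions. They regress the inverse probability weighted outcome on three control variates per stage, built from a constant, an internally learned prediction and a pretrained prediction. Their main theorem gives Wald inference at the oracle variance even when both predictions are wrong. The number of stages $T$ is fixed, and they leave growing $T$ open.

The difficulty is that units keep leaving the target path. With fair coins, about $n_t=n2^{-t}$ units remain after stage $t$. The oracle coefficients at every stage depend on the final outcome under the path, which is seen for only about $n_T$ units. Fitting each stage on those units limits every stage to fewer than $n_T$ predictions. Regressing each stage on the fit at the next stage uses more units, but under misspecification it targets the wrong coefficients.

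We show that each stage needs only enough units for its own predictions.

1. **Inference (Theorems 1 and 4).** Wald inference at the oracle variance holds when $\max_t d_t/n_t\to0$. The total number of coefficients may exceed $n$, and $\sum_t d_t/n_t$ may diverge.
2. **Variance (Theorem 2).** In finite samples, the variance exceeds the oracle variance by a factor $1+O(\max_t d_t/n_t)$, up to an exponentially small remainder.
3. **Sharpness (Theorem 3).** For history-independent designs satisfying JRA's positivity condition, no estimator improves the threshold or the order of this cost.

These results use a new estimator. The least squares interval of JRA can have coverage tending to zero once $T\gg\sqrt n$, even when half of the units complete the path (Proposition 3).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 treats path means and Section 5 treats contrasts. Section 6 gives examples, and Section 7 concludes. Appendix A contains the proofs.

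## 2 Related Work

### 2.1 Longitudinal Treatment Effects and Policy Evaluation

Longitudinal AIPW rests on iterated outcome regressions (Bang & Robins, 2005). Choosing the working model to minimize variance is studied by Rubin & van der Laan (2008) and Tsiatis et al. (2011), and for policy evaluation by Farajtabar et al. (2018) and Kallus & Uehara (2019). Chihara et al. (2026) model covariate transitions. These works use fixed-horizon asymptotics. Min et al. (2021) give bounds explicit in the horizon under a correctly specified linear model.

Our backward pass is a multi-step temporal difference method (Sutton, 1988). That looking further ahead reduces misspecification error is known (Tsitsiklis & Van Roy, 1997; Duan & Wainwright, 2022), and our contraction argument follows this idea.

### 2.2 Regression Adjustment with Many Variables

For one stage, the theory of Lin (2013) has been extended to growing dimension by Lei & Ding (2021), Lu et al. (2023) and Su et al. (2023). Mou et al. (2022) give finite-sample upper and lower bounds with known propensities.

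The closest result we know that applies to growing $T$ is due to Portier & Segers (2019). They prove Wald inference for least squares with a growing number of control variates, which covers the JRA estimator with fixed predictions. Their leverage condition forces $\sum_t d_t=o(\sqrt n)$.

We borrow cyclic sample splitting from Vlassis et al. (2021) and the damping of high-leverage predictions from Forster & Warmuth (2002). We also use a matrix inequality of Oliveira (2013) and the van Trees method (Gill & Levit, 1995). To our knowledge, the stagewise threshold, its converse, and the forward correction below are new.

## 3 Problem Setup

We observe $n$ i.i.d. copies of $(L_1,A_1,\ldots,L_T,A_T,Y)$ with binary treatments. Let $H_t$ be the history before $A_t$. Fix a path $\bar a$ and put $\mu=\mathbb E\,Y(\bar a)$. Along the path, define
$$e_t=\mathbb P(A_t=a_t\mid H_t),\qquad u_t=\prod_{s\le t}e_s^{-1},\qquad w_t=u_t-u_{t-1},\qquad W_t=u_t\mathbf 1(\bar A_t=\bar a_t),$$
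with $u_0=W_0=1$. Let $P_a$ be the law of the trajectory $(L_1,\ldots,L_T,Y)$ given by the g-formula for $\bar a$, with expectation $\mathbb E_a$.

**Assumption 1.** *Consistency, no interference and sequential randomization hold. The $e_t$ are known, $u_t\le U_t$ for known constants $U_1\le\cdots\le U_T$, and $\mathbb E_aY^2<\infty$.*

Then $\mu=\mathbb E_aY$ (Robins, 1986). Put $n_t=n/U_t$. If the $e_t$ do not depend on history, we take $U_t=u_t$, and $n_t$ is the expected number of units on the path after stage $t$.

For functions of the trajectory, let $\langle\varphi,\varphi'\rangle_t=\mathbb E_a(w_t\varphi\varphi')$. For sequences $g=(g_1,\ldots,g_T)$, let $\langle g,g'\rangle=\sum_t\langle g_t,g'_t\rangle_t$. The norms are $\|\cdot\|_t$ and $\|\cdot\|$, and we identify $Y$ with $(Y,\ldots,Y)$. Call $g$ *adapted* if each $g_t$ is a function of $H_t$. For adapted $g,g'$ of finite norm, the score
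$$Z(g)=W_TY-\sum_{t=1}^T(W_t-W_{t-1})g_t$$
satisfies
$$\mathbb EZ(g)=\mu,\qquad \operatorname{Var}Z(g)=\operatorname{Var}_aY+\|Y-g\|^2,\qquad \mathbb E\{Z(g)-Z(g')\}^2=\|g-g'\|^2. \tag{3.1}$$
These identities are standard for monotone coarsening (Tsiatis, 2006). Appendix A.1 gives a short proof.

Let $X_t(H_t)\in\mathbb R^{d_t}$ collect the constant $1$ and the internal and pretrained predictions, each of finite $\|\cdot\|_t$ norm. Let $\mathcal S_t$ be their span, $\Pi_t$ the orthogonal projection onto it, and $\Pi=(\Pi_1,\ldots,\Pi_T)$. The oracle adjustment and oracle variance are
$$g^\star=\Pi Y,\qquad V_X=\operatorname{Var}_aY+\|Y-g^\star\|^2 .$$
Both are random when some predictions are learned. For $X_t=(1,Q_t^\circ,f_t)$, with $Q_t^\circ$ the limit of the internal learner and $f_t$ the pretrained prediction, $V_X$ is the variance in JRA's Theorem 1.

## 4 Regression Adjustment for Average Potential Outcomes

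### 4.1 Constructing the Estimator

**Overview.** Step A groups units by how long they stayed on the path. Step B fits each stage to an average of later fits. Step C compensates for the resulting approximation. Step D forms the interval. The tuning parameters are a number $M\ge1200$ and an integer $J\ge0$.

**Step A: folds and cohorts.** For notational simplicity, let $7$ divide $n$, and form seven equal folds. The adjustment for fold $q$ uses fold $q+1$ to train any internal predictions, fold $q+2$ for Step B, and fold $q+3$ for Step C, with indices modulo $7$. In each of the last two folds, keep only the first $N$ units, where $N$ is an independent Poisson$(n/14)$ draw. If either draw exceeds $n/7$, use the adjustment $\widehat g=0$.

Let $\sigma$ be the first stage at which a unit leaves the path, with $\sigma=T+1$ if it never does. Put $u_{T+1}=\infty$, and draw $1/\zeta$ uniformly between $1/u_\sigma$ and $1/u_{\sigma-1}$. *Cohort $k$* consists of the retained units with $2^{k+1}<\zeta\le2^{k+2}$.

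For adapted $g$, set $g_{T+1}=Y$ and define the window averages
$$\bar g_k=\sum_{s=1}^{T+1}\lambda_{k,s}g_s,\qquad \lambda_{k,s}=2^{-k}\,\mathrm{length}\{(2^k,2^{k+1}]\cap(u_{s-1},u_s]\}.$$
The average $\bar g_k$ is observed whenever $\zeta>2^{k+1}$, because $\lambda_{k,s}>0$ then implies $u_{s-1}<\zeta$, that is, $s\le\sigma$.

To *regress $y$ on $X_t$* in a cohort, put $G=\sum_iw_{t,i}X_{t,i}X_{t,i}^{\mathsf T}$ and return
$$\widehat\Pi_ty=X_t^{\mathsf T}G^{+}\Big(\sum_iw_{t,i}X_{t,i}y_i\Big)\,\mathbf 1\{w_tX_t^{\mathsf T}G^{+}X_t\le1\}, \tag{4.1}$$
where $G^+$ is the pseudoinverse.

**Step B: backward pass.** Let $k(t)=\lceil\log_2(MU_t)\rceil$. For $t=T,\ldots,1$, obtain $g_t$ by regressing $\bar g_{k(t)}$ on $X_t$ in cohort $k(t)$. The response involves only $Y$ and stages $s$ with $u_s>2^{k(t)}$. These stages have $k(s)>k(t)$, so they have already been fitted on other cohorts.

**Step C: forward pass.** For $0\le j<J$, obtain $\widehat b_{j,t}$ by regressing $\bar g_{k(t)+j+1}-\bar g_{k(t)+j}$ on $X_t$ in cohort $k(t)+j+1$. With $\omega_j=8\min(j+1,J-j)^2$, set $\widehat g=g+h$, where
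$$h_s=\frac1{w_s}\sum_{j<J}\omega_j\sum_{t<s}w_t\big(\lambda_{k(t)+j,s}-\lambda_{k(t)+j+1,s}\big)\widehat b_{j,t}, \tag{4.2}$$
and $h_s=0$ if $w_s=0$. The sequence $h$ is adapted. It applies a correction learned from the stage $t$ predictions at *later* stages. The variance saved there offsets the variance lost at stage $t$ in Step B.

**Step D: confidence intervals.** Let $\widehat Z_i$ be the score of unit $i$ under the adjustment for its fold. Put
$$\widehat\mu=\frac1n\sum_i\widehat Z_i,\qquad \widehat V=\frac1n\sum_i(\widehat Z_i-\widehat\mu)^2,$$
and report $\widehat\mu\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$.

### 4.2 What Does the Adjustment Guarantee?

The horizon, design, law and predictions may all depend on $n$. The symbols $c,C$ denote universal positive constants that may change between lines. The small universal constants $c_0,c_1$ are fixed in Appendix A.2.

**Valid inference.**

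**Assumption 2.** *There are constants $\kappa_t\ge2$ such that, almost surely over training, every $\varphi\in\mathcal S_t$ satisfies*
$$w_t\varphi^2\le\kappa_td_t\|\varphi\|_t^2\quad P_a\text{-a.s.},\qquad \mathbb E_a(w_t^2\varphi^4)\le\kappa_t\|\varphi\|_t^4 .$$

This bounds leverage and kurtosis one stage at a time. It permits collinear predictions and says nothing about their accuracy. In a history-independent design the weights cancel, and $\kappa_t$ is bounded if, for example, the predictions are an invertible linear transformation of independent, uniformly bounded, standardized variables. Otherwise $\kappa_t$ also reflects the spread of $w_t$.

Define
$$D_t=\kappa_t(d_t+\log\kappa_t),\qquad \rho=\max_t\frac{D_t}{n_t},\qquad \delta_t=\exp\Big(-\frac{c_1n_t}{M\kappa_t}\Big).$$
For bounded $\kappa_t$, we have $\rho\asymp\max_td_t/n_t$. Take $J$ to be the largest nonnegative integer with $2^JM\rho\le c_0$, or $J=0$ if there is none.

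**Assumption 3.** *There is a deterministic adapted $g^\circ$, with $V=\operatorname{Var}Z(g^\circ)\in(0,\infty)$, such that $\|g^\star-g^\circ\|^2=o_{\mathbb P}(V)$. For every $\eta>0$,*
$$\mathbb E\big[\{Z(g^\circ)-\mu\}^2\,\mathbf 1\{|Z(g^\circ)-\mu|>\eta\sqrt{nV}\}\big]=o(V). \tag{4.3}$$

With fixed predictions, take $g^\circ=g^\star$. Only the Lindeberg condition (4.3) for the oracle then remains.

**Theorem 1 (Valid inference).** *Suppose Assumptions 1–3 hold and $\rho\to0$. Let $M\to\infty$ with $M\rho\to0$, and suppose*
$$\sum_t\delta_t\min\{1,\|Y\|_t^2/V\}\to0. \tag{4.4}$$
*Then*
$$\sqrt{n/V}\,(\widehat\mu-\mu)\xrightarrow{d}\mathcal N(0,1),\qquad \widehat V/V\xrightarrow{p}1,\qquad V_X/V\xrightarrow{p}1,$$
*and the coverage of the Wald interval tends to $1-\alpha$. The same holds if Step C is omitted.*

Condition (4.4) is automatic under JRA's positivity condition $e_t\le1-\epsilon$, for fixed $\epsilon>0$, when $\kappa_t$ is nondecreasing in $t$ and the $U_t$ are the smallest valid bounds. Indeed, $U_t\ge U_{t-1}/(1-\epsilon)$, so
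$$\sum_t\delta_t\le\sum_{j\ge0}\exp\{-c_1(1-\epsilon)^{-j}/(M\rho)\}\to0.$$
For any design, the sum in (4.4) is at most $\min\{T,V_{\rm HT}/V\}\max_t\delta_t$, where $V_{\rm HT}=\operatorname{Var}(W_TY)$. Thus (4.4) holds for arbitrary $T$ when $V_{\rm HT}/V$ is bounded.

At a fixed horizon, Assumption 2 is unnecessary.

**Proposition 1 (Fixed horizon).** *Let the design, law and dimensions be fixed, and let Assumption 1 hold. Suppose $X_t\to X_t^\circ$ in $\|\cdot\|_t$, in probability, where $X_t^\circ$ is deterministic and $\mathbb E_a(w_tX_t^\circ X_t^{\circ\mathsf T})\succ0$. Let $g^\circ$ be the oracle for $X^\circ$, with variance $V>0$. If $M\to\infty$ and $M=o(n)$, the conclusions of Theorem 1 hold for any $J$.*

JRA's Assumptions 1, 3 and 4, applied to our training folds, imply the conditions on the design and predictions. We thus recover their normal limit and Wald inference with the same $V$.

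**Variance in finite samples.**

**Theorem 2 (Cost of the hardest stage).** *Under Assumptions 1 and 2, if $M\rho\le c_0$, then $\mathbb E\widehat\mu=\mu$ and*
$$n\operatorname{Var}\widehat\mu\le(1+CM\rho)\,\mathbb EV_X+CR,\qquad R=\sum_t\delta_t\|Y\|_t^2\le V_{\rm HT}\max_t\delta_t .$$

With $M=1200$, the relative cost is $O(\rho)$. Theorem 1 requires only that $M$ diverge, however slowly.

The Horvitz–Thompson, Hájek and AIPW scores correspond to $g_t=0$, $g_t=\mu$ and $g_t$ equal to the internal prediction. All lie in $\mathcal S_t$, so $V_X$ is at most each of their variances. Theorems 1 and 2 therefore carry JRA's variance comparisons over to growing horizons.

**Sharpness.** Fix $\epsilon\in(0,1/2]$. Consider a history-independent design with all $d_t\ge2$, and suppose that either

- (a) $e_t\le1-\epsilon$ for every $t$, or
- (b) the $d_t$ are equal and $\prod_te_t\le1-\epsilon$.

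Let $\mathcal P_\kappa$ be the laws with fixed predictions $X_t=(1,L_t)$ that satisfy Assumptions 1 and 2 with $\kappa_t=\kappa$ and have $V=V_X>0$. Write $\rho_*=\max_td_t/n_t$.

**Theorem 3 (Necessity and minimax cost).** *There are positive constants $\kappa,c_\epsilon,C_\epsilon$, depending only on $\epsilon$, for which the following hold.*

*(i) If $n_T\ge1$, then*
$$\inf_{\widetilde\mu}\sup_{P\in\mathcal P_\kappa}\frac{n\,\mathbb E(\widetilde\mu-\mu)^2-V}{V+\mu^2}\ \ge\ c_\epsilon\min(\rho_*,1),$$
*where the infimum is over all estimators. If also $\rho_*\le c_\epsilon$ and $n_T\ge C_\epsilon\log n$, the left side is at most $C_\epsilon\rho_*$.*

*(ii) If $\rho_*\not\to0$, no estimator satisfies $\sqrt{n/V}(\widetilde\mu-\mu)\xrightarrow{d}\mathcal N(0,1)$ along every sequence of laws in $\mathcal P_\kappa$ obeying (4.3).*

In case (a), inference at the oracle variance is therefore possible **if and only if** $\max_td_t/n_t\to0$. The same is true in case (b) when $\log T=o(n_T)$. The term $\mu^2$ in (i) accounts for the event that no unit completes the path, on which the location of $Y$ cannot be learned.

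**Other learners.** The backward pass also transfers single-stage guarantees for nonlinear learners to all stages at once.

**Proposition 2.** *Under Assumption 1, omit Step C and let $g^\circ$ be deterministic and adapted, with $V=\operatorname{Var}Z(g^\circ)>0$ satisfying (4.3). Replace (4.1) by any learner whose fit $\widehat y$ on cohort $k(t)$ satisfies*
$$\mathbb E\|y-\widehat y\|_t^2\le(1+\eta)\|y-g_t^\circ\|_t^2+\gamma_t$$
*for each response $y$ that can arise. Suppose $g^\circ$ minimizes $\|Y-g\|$ over a convex set containing the fitted sequences. If $M\to\infty$, $\eta\to0$ and $\sum_t\gamma_t=o(V)$, then $\sqrt{n/V}(\widehat\mu-\mu)\xrightarrow{d}\mathcal N(0,1)$ and $\widehat V/V\xrightarrow{p}1$.*

For $g_t^\circ=\mathbb E_a(Y\mid H_t)$, the convexity condition always holds and $V$ is the semiparametric efficiency bound.

## 5 Regression Adjustment for Causal Effects Between Treatment Paths

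Let $\tau=\mu(\bar a)-\mu(\bar b)$, and let $t_0$ be the first stage at which the paths differ. JRA note that separate adjustment need not minimize the variance of the difference. It does so after the following enlargement of the prediction vectors $X_t^a,X_t^b$.

- For $t<t_0$, both paths use $(X_t^a,X_t^b)$.
- At $t=t_0$, path $\bar a$ uses $(X_t^a,(e_t^a/e_t^b)X_t^b)$ and path $\bar b$ uses $(X_t^b,(e_t^b/e_t^a)X_t^a)$.
- For $t>t_0$, each path keeps its own vector.

Known redundant coordinates may be deleted. Let $\widehat\tau$ and $\widehat V_\tau$ be the empirical mean and variance of $\widehat Z_i^a-\widehat Z_i^b$. Put $V_\tau=\operatorname{Var}\{Z^a(g^{a,\circ})-Z^b(g^{b,\circ})\}$.

**Theorem 4 (Contrasts).** *The difference of the two enlarged oracle scores has the smallest variance among all joint linear adjustments of $(W_T^a-W_T^b)Y$ by the controls of both paths. Suppose each path satisfies the hypotheses of Theorem 1 or Proposition 1, and $V^a+V^b=O(V_\tau)$. Then*
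$$\sqrt{n/V_\tau}\,(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,1),\qquad \widehat V_\tau/V_\tau\xrightarrow{p}1.$$

## 6 Examples

Throughout this section, the predictions are fixed and $\kappa_t$ is a constant.

**Fair coins.** The threshold is $\max_td_t2^t=o(n)$. With three predictions per stage it reads $2^T=o(n)$, whereas the leverage condition of Portier & Segers (2019) requires $T2^T=o(n)$.

The gain is larger with many predictions. Take $2^T\asymp n/\log n$ and $d_t\asymp n2^{-t}/\log\log n$. About $\log n$ units complete the path, the first stage has about $n/\log\log n$ predictions, and $\sum_td_t/n_t\to\infty$. Yet $\rho\to0$.

Condition (4.3) holds here if $Y-\mu$ and the $Y-g_t^\star$ have uniformly bounded ratios of $L_4(P_a)$ to $L_2(P_a)$ norm. Indeed, $\mathbb E(W_t-W_{t-1})^4\le2u_Tw_t^2$. The Burkholder and Minkowski inequalities, applied to (A.1) below, give $\mathbb E\{Z(g^\star)-\mu\}^4=O(u_TV^2)=o(nV^2)$.

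**Rare departures.** Let $1/u_t=1-t/(2T)$, so half of the units complete the path. Let $L_1$ equal $1,2,3$ with probabilities $1/2,1/4,1/4$. Take $Y=\mathbf 1(L_1=1)$ and $X_t=(1,\mathbf 1(L_1=2),\mathbf 1(L_1=1))$. JRA's assumptions hold for each fixed $T$, with a positivity constant of order $1/T$. Theorem 1 applies for every sequence $T=T_n$, because $\rho=O(1/n)$, $V_{\rm HT}/V$ is bounded, and the oracle score is $Y$.

**Proposition 3.** *In this example, if $\sqrt n\ll T\ll n/\log n$, the JRA least squares estimator equals $\mu+\{1+o_{\mathbb P}(1)\}T/(2n)$. Its Wald interval based on the residual variance has coverage tending to zero.*

## 7 Conclusion

In the designs of Theorem 3(a), inference at the oracle variance is possible exactly when every stage has few predictions relative to its remaining units. The number of stages adds no further cost.

The results are theoretical. Our constants are large and unoptimized, and we do not claim gains over JRA at small horizons. The growing-horizon guarantees require Assumption 2, which JRA do not need at fixed $T$. For history-dependent designs we prove sufficiency only, and interference remains open.

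## A Proofs

### A.1 Preliminary Lemmas

**A coupling.** Draw a trajectory from $P_a$ and an independent $\zeta$ with $\mathbb P(\zeta>v)=1/v$ for $v\ge1$. Declare the unit to be on the path through stage $t$ when $\zeta>u_t$. Its conditional probability of continuing at stage $t$ is $u_{t-1}/u_t=e_t$. Hence $(\sigma,H_\sigma)$ has its experimental law, where $H_{T+1}$ is the whole trajectory. Given $(\sigma,H_\sigma)$, the variable $1/\zeta$ has the uniform law used in Step A.

We may therefore work with this coupling. By Poisson thinning, the cohorts are independent samples from $P_a$, and cohort $k$ has Poisson size with mean $n2^{-k-2}/14$. Here and in A.2, we imagine an unlimited supply of units when a Poisson draw exceeds $n/7$. This *overflow* has probability at most $2e^{-n/42}$ per adjustment.

Given the trajectory, $W_t=u_t\mathbf 1(\zeta>u_t)$ is a martingale with second moment $u_t$. Its increments are orthogonal with variances $w_t$. Thus (3.1) follows from
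$$Z(g)=Y+\sum_t(W_t-W_{t-1})(Y-g_t). \tag{A.1}$$

For any sequence $r$, define $(\mathcal A_jr)_t=\sum_{s\le T}\lambda_{k(t)+j,s}r_s$ and $\mathcal D_j=\mathcal A_j-\mathcal A_{j+1}$.

**Lemma 1 (Contraction).** *We have $\|\mathcal A_j\|^2\le2^{-j}/M$ and $\|\mathcal D_j\|^2\le3\cdot2^{-j}/M$.*

*Proof.* On every trajectory,
$$\sum_{t:k(t)=k}w_t\le2^k/M,\qquad \sum_{s\le T}\lambda_{k,s}\le1,\qquad \sum_{k\ge0}2^k\lambda_{k,s}=w_s.$$
Jensen's inequality gives
$$\sum_tw_t(\mathcal A_jr)_t^2\le\sum_k\frac{2^k}M\sum_s\lambda_{k+j,s}r_s^2\le\frac{2^{-j}}M\sum_sw_sr_s^2 .$$
Take expectations. The second bound follows from $(1+2^{-1/2})^2\le3$. ∎

We use Theorem 3.1 of Oliveira (2013) in the following form. Let $x_1,\ldots,x_N\in\mathbb R^p$ be i.i.d. with $\mathbb Exx^{\mathsf T}=I$ and $\mathbb E(v^{\mathsf T}x)^4\le\kappa|v|^4$ for all $v$, where $\kappa>1$. Then, with probability at least $1-\delta$,
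$$\frac1N\sum_ix_ix_i^{\mathsf T}\succeq\Big(1-7\sqrt{\kappa\{p+2\log(2/\delta)\}/N}\Big)I. \tag{A.2}$$

**Lemma 2 (One regression).** *There are universal $C_0,c_2>0$ with the following property. Under Assumption 2, fix $X_t$ and a response $y$ with $\|y\|_t<\infty$. Apply (4.1) to a sample from $P_a$ of Poisson size with mean $\nu\ge C_0D_t$. Let $\mathcal G=\{G\succeq(\nu/4)\mathbb E_a(w_tX_tX_t^{\mathsf T})\}$ and $\delta=e^{-c_2\nu/\kappa_t}$. Then:*

*(a) $\mathbb P(\mathcal G^c)\le C\delta$ and $\mathbb E[\mathbf 1_{\mathcal G^c}\|\widehat\Pi_ty-\Pi_ty\|_t^2]\le C\delta\|y\|_t^2$.*

*(b) On $\mathcal G$, $\widehat\Pi_ty\in\mathcal S_t$. Moreover, $\mathbb E[\mathbf 1_{\mathcal G}\|\widehat\Pi_ty-\Pi_ty\|_t^2]\le16(D_t/\nu)\|y-\Pi_ty\|_t^2$.*

*(c) $\mathbb E\langle y,\widehat\Pi_ty\rangle_t\ge\frac34\|\Pi_ty\|_t^2-C(D_t/\nu)^2\|y\|_t^2$.*

*Proof.* Drop the index $t$. Let $x$ be $\sqrt w$ times an orthonormal basis of $\mathcal S$, so that $\mathbb E_axx^{\mathsf T}=I$ and $|x|^2\le D$.

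(a) The sample size is at least $\nu/2$ except with probability $e^{-\nu/8}$. For large $C_0$, (A.2) then gives $\mathbb P(\mathcal G^c)\le3e^{-c\nu/\kappa}$.

By Cauchy–Schwarz and the indicator in (4.1), $w(\widehat\Pi y)^2\le\sum_iw_iy_i^2$. If $\mathcal G$ fails, it also fails after any unit is deleted. The Poisson identity for deleting one point (the Mecke formula) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal G^c}\sum_iw_iy_i^2\Big]\le\nu\|y\|^2\,\mathbb P(\mathcal G^c).$$
Since $\log\kappa\le\nu/(C_0\kappa)$, the factor $\nu=\kappa\cdot(\nu/\kappa)$ is absorbed by decreasing the constant in the exponent. Finally, $\|\Pi y\|\le\|y\|$.

(b) On $\mathcal G$ the fit does not depend on the basis, so write $G=\sum_ix_ix_i^{\mathsf T}$. The indicator in (4.1) equals one because $x^{\mathsf T}G^{-1}x\le4D/\nu\le1$. Write $\sqrt w\,y=\beta^{\mathsf T}x+z$ with $\mathbb E_axz=0$, and let $S=\sum_ix_iz_i$. The coefficient error is $G^{-1}S$, where $\mathbb ES=0$ and $\mathbb E|S|^2\le\nu D\|y-\Pi y\|^2$. This gives (b).

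(c) On $\mathcal G$,
$$\langle y,\widehat\Pi y\rangle-|\beta|^2=\nu^{-1}\beta^{\mathsf T}S+\nu^{-1}\{(\nu I-G)\beta\}^{\mathsf T}G^{-1}S .$$
Since $\mathbb ES=0$, the first term contributes at most $C\delta^{1/2}\|y\|^2$ in absolute value to the expectation on $\mathcal G$. Since $\mathbb E|(\nu I-G)\beta|^2\le\nu D|\beta|^2$, the second contributes at most $4(D/\nu)|\beta|\|y\|$. By (a), the event $\mathcal G^c$ contributes at most $C\delta\|y\|^2$. Now use $\delta^{1/2}\le C(D/\nu)^2$ and
$$4(D/\nu)|\beta|\|y\|\le|\beta|^2/4+16(D/\nu)^2\|y\|^2.\qquad∎$$

### A.2 Analysis of the Two Passes

Take $c_1=\min(c_2/112,1/42)$, and take $c_0\le1/(112C_0)$ small enough for the rearrangement in Step 1 below. Condition on the predictions, and put $r^\star=Y-g^\star$.

**Lemma 3.** *Under Assumptions 1 and 2, if $M\rho\le c_0$, then*
$$\mathbb E\|Y-\widehat g\|^2\le(1+CM\rho)\|r^\star\|^2+CR, \tag{A.3}$$
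$$\mathbb E\|\widehat g-g^\star\|^2\le C(M^{-1}+M\rho)\|r^\star\|^2+CR. \tag{A.4}$$
*The second bound also holds when Step C is omitted.*

*Proof.* Since $2^{k(t)}<2MU_t$, cohort $k(t)+j$ has mean size $\nu\ge n_t/(112M2^j)$. Thus $D_t/\nu\le112\cdot2^jM\rho$, and Lemma 2 applies for $0\le j\le J$. Also, $\delta_t\le CM\rho$.

**Step 1: the backward pass.** Let $r=Y-g$. The sequence of responses is $y=Y-\mathcal A_0r$. Writing $\xi=g-\Pi y$ for the regression errors, we obtain
$$r=r^\star+\Pi\mathcal A_0r-\xi . \tag{A.5}$$
Lemma 1 and $M\ge1200$ imply $\|r\|^2\le3(\|r^\star\|^2+\|\xi\|^2)$.

Given the cohorts above $k(t)$, the response $y_t$ is fixed and cohort $k(t)$ is an independent sample. Lemma 2 yields
$$\mathbb E\|\xi_t\|_t^2\le CM\rho\,\mathbb E\|y_t-\Pi_ty_t\|_t^2+C\delta_t\,\mathbb E\|y_t\|_t^2 .$$
Backward induction shows that these expectations are finite. We also have
$$\|y_t-\Pi_ty_t\|_t\le\|r_t^\star\|_t+\|(\mathcal A_0r)_t\|_t,\qquad \|y_t\|_t\le\|Y\|_t+\|(\mathcal A_0r)_t\|_t .$$
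Summing over $t$ gives $\mathbb E\|\xi\|^2\le CM\rho(\|r^\star\|^2+\mathbb E\|r\|^2)+CR$. For small $c_0$, rearrangement yields
$$\mathbb E\|\xi\|^2\le C(M\rho\|r^\star\|^2+R),\qquad \mathbb E\|r\|^2\le C(\|r^\star\|^2+R). \tag{A.6}$$

On the event $\mathcal G$ for stage $t$, the error $\xi_t$ lies in $\mathcal S_t$ and is orthogonal to $r_t^\star$. Lemma 2(a) and Cauchy–Schwarz therefore give $\mathbb E|\langle r_t^\star,\xi_t\rangle_t|\le C\delta_t(\|r_t^\star\|_t^2+\mathbb E\|y_t\|_t^2)$. Hence
$$\mathbb E|\langle r^\star,\xi\rangle|\le C(M\rho\|r^\star\|^2+R). \tag{A.7}$$

**Step 2: the variance lost in the backward pass.** Put $b_j=\Pi\mathcal D_jr$ and $\Gamma=\sum_{j<J}\omega_j\|b_j\|^2$. The weights satisfy
$$\sum\omega_j^{-1}\le\tfrac12,\qquad \sum\omega_j2^{-j}\le96,\qquad \sum\omega_j2^{j-J}\le48,\qquad \sum\omega_j2^{-j/2}\le C .$$
Since $\Pi\mathcal A_0r=\sum_{j<J}b_j+\Pi\mathcal A_Jr$, weighted Cauchy–Schwarz gives
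$$\|\Pi\mathcal A_0r-\xi\|^2\le\Gamma+4\|\mathcal A_Jr\|^2+4\|\xi\|^2 .$$
Maximality of $J$ gives $2^{-J}/M\le2\rho/c_0$. By (A.5) and Lemma 1,
$$\|r\|^2\le\|r^\star\|^2+\Gamma+C\rho\|r\|^2+4\|\xi\|^2+2|\langle r^\star,\xi\rangle|. \tag{A.8}$$

**Step 3: the variance saved in the forward pass.** Let $\mathbb E'$ denote expectation given the backward pass. The responses in Step C are $\mathcal D_jr$. Since $\lambda_{k(t)+j,s}=0$ for $s\le t$, formula (4.2) says that $h=\sum_j\omega_j\mathcal D_j^*\widehat b_j$, where $*$ denotes the adjoint. Lemmas 1 and 2, with $2^jM\rho\le c_02^{j-J}$, give
$$\mathbb E'\|\widehat b_j-b_j\|^2\le C2^jM\rho\,\|\mathcal D_jr\|^2\le C\rho\|r\|^2,$$
$$\mathbb E'\langle\mathcal D_jr,\widehat b_j\rangle\ge\tfrac34\|b_j\|^2-C(2^jM\rho)^2\|\mathcal D_jr\|^2\ge\tfrac34\|b_j\|^2-C2^{j-J}\rho\|r\|^2 .$$
Summing the second inequality with weights $\omega_j$ gives
$$\mathbb E'\langle r,h\rangle\ge\tfrac34\Gamma-C\rho\|r\|^2 .$$
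Next,
$$\|h\|\le(3/M)^{1/2}\sum_j\omega_j2^{-j/2}\big(\|b_j\|+\|\widehat b_j-b_j\|\big).$$
Apply Cauchy–Schwarz to the terms in $\|b_j\|$ and Minkowski's inequality to the others. Since $M\ge1200$,
$$\mathbb E'\|h\|^2\le\frac6M\big(96\,\Gamma+C\rho\|r\|^2\big)\le\tfrac12\Gamma+C\rho\|r\|^2. \tag{A.9}$$
Consequently,
$$\mathbb E'\|r-h\|^2\le\|r\|^2-\Gamma+C\rho\|r\|^2 .$$
Substituting (A.8) for the first term cancels $\Gamma$. Equations (A.6) and (A.7) then prove (A.3).

Finally, (A.5) gives $\|\widehat g-g^\star\|\le\|\mathcal A_0r\|+\|\xi\|+\|h\|$, and Lemma 1 gives $\Gamma\le288\|r\|^2/M$. Together with (A.6) and (A.9), this proves (A.4), with or without $h$. ∎

### A.3 Proof of Theorem 1

We use repeatedly that a nonnegative variable whose conditional expectation is $o_{\mathbb P}(1)$ is itself $o_{\mathbb P}(1)$.

**Step 1: consistency of the adjustment.** By (3.1), $|V_X^{1/2}-V^{1/2}|\le\|g^\star-g^\circ\|$. Thus $V_X/V\xrightarrow{p}1$.

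Let $\mathcal T=\{t:\|Y\|_t^2>V\}$. Consider a modified backward pass that, at stages in $\mathcal T$, returns the exact projection $\Pi_ty_t$ whenever $\mathcal G$ fails. It differs from the actual procedure with probability at most $C\sum_{t\in\mathcal T}\delta_t+2e^{-n/42}$, which tends to zero by (4.4).

For the modified procedure, $\xi_t=0$ on $\mathcal G^c$ for $t\in\mathcal T$. The proof of (A.4) therefore applies with $R$ replaced by $\sum_{t\notin\mathcal T}\delta_t\|Y\|_t^2=o(V)$. Since $\|r^\star\|^2\le V_X$, each of the seven adjustments satisfies
$$\|\widehat g-g^\circ\|^2=o_{\mathbb P}(V). \tag{A.10}$$

**Step 2: asymptotic normality.** Within a fold, conditionally on its training data, the differences $\widehat Z_i-Z_i(g^\circ)$ are independent and centered, with variance $\|\widehat g-g^\circ\|^2$. Hence
$$\frac1{\sqrt{nV}}\sum_i\{\widehat Z_i-Z_i(g^\circ)\}=o_{\mathbb P}(1),\qquad \frac1{nV}\sum_i\{\widehat Z_i-Z_i(g^\circ)\}^2=o_{\mathbb P}(1). \tag{A.11}$$
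The first relation and the Lindeberg–Feller theorem give the normal limit.

**Step 3: variance estimation.** Condition (4.3) also gives $(nV)^{-1}\sum_i\{Z_i(g^\circ)-\mu\}^2\xrightarrow{p}1$. To see this, truncate the centered scores at $\eta\sqrt{nV}$. The discarded part of the sum has mean $o(1)$, and the retained part has variance at most $\eta^2$. The second relation in (A.11), the triangle inequality and $(\widehat\mu-\mu)^2=O_{\mathbb P}(V/n)$ now give $\widehat V/V\xrightarrow{p}1$. Coverage follows from Slutsky's theorem. ∎

### A.4 Proof of Proposition 1

Eventually $M\ge U_T$. Every window used then lies beyond $u_T$, so the responses in Step B equal $Y$ and $h=0$. The cohort size $N$ at each stage diverges in probability.

Conditional Markov, Cauchy–Schwarz and the law of large numbers give
$$G/N\xrightarrow{p}\mathbb E_a(w_tX_t^\circ X_t^{\circ\mathsf T}),\qquad N^{-1}\sum_iw_{t,i}X_{t,i}Y_i\xrightarrow{p}\mathbb E_a(w_tX_t^\circ Y).$$
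Thus the coefficients converge to those of $g_t^\circ$. The set on which the indicator in (4.1) vanishes has $P_a$-probability at most $\|G^+\|\,\mathbb E_a(w_t|X_t|^2)=o_{\mathbb P}(1)$. The integral of $w_t(g_t^\circ)^2$ over that set is therefore $o_{\mathbb P}(1)$. This proves (A.10). Condition (4.3) holds for a fixed square integrable score, so Steps 2 and 3 of A.3 apply. The population moments converge as well, giving $V_X\xrightarrow{p}V$. ∎

### A.5 Proof of Theorem 2

Unbiasedness follows from (3.1), conditionally on the training folds.

For any two distinct folds, one of them, say $q$, is not used in the adjustment for the other. Condition on everything except the units of fold $q$. The centered score sum in fold $q$ has mean zero, and the other sum is fixed. The seven sums are therefore uncorrelated, and
$$n\operatorname{Var}\widehat\mu=\operatorname{Var}_aY+\mathbb E\|Y-\widehat g\|^2 .$$
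Overflow adds at most $2e^{-n/42}\|Y\|^2\le2R$ to (A.3). Finally, $\|Y\|^2\le V_{\rm HT}$ by (3.1). ∎

### A.6 Proof of Theorem 3

**Step 1: a family of laws.** In case (a), let $l$ maximize $d_t/n_t$ and put $l_0=l$. In case (b), put $l_0=1$ and $l=T$. In both cases, $u_{l_0-1}\le(1-\epsilon)u_l$ and $\rho_*=d_l/n_l$. Set
$$m=n_l,\quad p=d_l-1,\quad \gamma=\frac\epsilon{10},\quad \eta=\frac{\gamma p}{p+m},\quad K^2=\frac{2\pi^2}{\gamma^2},\quad B=\Big\lceil\frac{2(K^2+3)}\gamma\Big\rceil .$$
Let $x$ be uniform on $\{\pm1\}^p$. For $|\theta_0|\le K$ and $\theta\in\mathbb R^p$, let $Y$ be $B^{-1/2}$ times a sum of $B$ signs that are i.i.d. given $x$, with mean $\tanh\{(\theta_0+\theta^{\mathsf T}x)/\sqrt B\}$. This is an exponential family with natural parameter $z=\theta_0+\theta^{\mathsf T}x$. Its mean is $\psi(z)=\sqrt B\tanh(z/\sqrt B)$ and its variance is $\psi'(z)$, where
$$0\le1-\psi'(z)\le\min(1,z^2/B). \tag{A.12}$$

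At stages $l_0,\ldots,l$, let $L_t=x$. At earlier stages, let $L_t$ consist of fresh independent signs. At later stages, let it consist of $Y$ and fresh signs. Units that leave the path by stage $l$ have later covariates and outcome equal to zero.

The $B$ signs are nonnegatively correlated. By symmetry of $x$, each has mean at most $K/\sqrt B$ in absolute value. Hence $\operatorname{Var}_aY\ge1/2$, while $|Y|\le\sqrt B$. At each stage, the standardized coordinates of $L_t$ are thus independent and bounded by $\sqrt{8B}$. Assumption 2 holds with $\kappa=100B$.

Give $\theta_0$ the prior density $q(\theta_0)=K^{-1}\cos^2\{\pi\theta_0/(2K)\}$, whose Fisher information is $\pi^2/K^2$. Independently, let $\theta\sim\mathcal N(0,\eta I/p)$. Expectations below include the prior. Assume $m\ge1$, and put
$$v=\mathbb E\psi'(\theta_0+\theta^{\mathsf T}x)\in[1-\gamma,1],\qquad a=(1-4\gamma)\eta .$$

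**Step 2: the oracle variance.** Under the prior, $\theta^{\mathsf T}x\sim\mathcal N(0,\eta)$. By (A.12),
$$\mathbb E\{\psi(\theta_0+\theta^{\mathsf T}x)-\psi(\theta_0)-\theta^{\mathsf T}x\}^2\le2\eta(K^2+3\eta)/B\le\gamma\eta .$$
Since $\psi$ is 1-Lipschitz, $\mathbb E\operatorname{Var}_aY\le v+\eta$. In (3.1), use $g_t=\mu$ before $l_0$, $g_t=\psi(\theta_0)+\theta^{\mathsf T}x$ from $l_0$ to $l$, and $g_t=Y$ afterwards. This gives
$$\mathbb EV/u_l\le v+(1-\epsilon+\gamma)\eta=v+a-\epsilon\eta/2 . \tag{A.13}$$

**Step 3: an information bound.** Let $\mathcal I$ be the units on the path through stage $l$. Put $N=|\mathcal I|$ and $S=\sum_{i\in\mathcal I}x_i$. The treatments, the $x_i$ and the fresh signs have a parameter-free law. Condition on them, and differentiate in the direction
$$\partial=\partial_{\theta_0}-(\eta/p)S^{\mathsf T}\nabla_\theta .$$
The derivative of the log joint density of the parameters and the outcomes is
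$$\Lambda=\frac{q'}q(\theta_0)+\theta^{\mathsf T}S+\sum_{i\in\mathcal I}\{Y_i-\psi(\theta_0+\theta^{\mathsf T}x_i)\}\Big(1-\frac\eta px_i^{\mathsf T}S\Big).$$
The three terms are orthogonal. The first has second moment $\gamma^2/2\le\gamma\eta m$, and the second has second moment $\eta m$. Since $|x_i|^2=p$ and $\mathbb EN(N-1)\le m^2$, the third has second moment
$$v\,\mathbb E\big[N\{(1-\eta)^2+\eta^2(N-1)/p\}\big]\le vm(1-2\eta+\gamma\eta).$$
Adding these bounds gives $\mathbb E\Lambda^2\le m(v-a)$.

The vector $S$ is centered and independent of the parameters, so $\mathbb E\,\partial\mu=v$. Bessel's inequality gives $|\nabla_\theta\mu|\le1$, so $\mathbb E(\partial\mu)^2\le4$. Put $\Delta=\sqrt m(\widetilde\mu-\mu)$. For smooth $\varphi$ with bounded derivative and $\mathbb E\varphi(\Delta)^2<\infty$, integration by parts gives $\mathbb E\{\varphi(\Delta)\Lambda\}=\sqrt m\,\mathbb E\{\varphi'(\Delta)\partial\mu\}$. The boundary terms vanish because $q(\pm K)=0$. Therefore
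$$\big[\mathbb E\{\varphi'(\Delta)\partial\mu\}\big]^2\le(v-a)\,\mathbb E\varphi(\Delta)^2 . \tag{A.14}$$

**Step 4: part (i).** We may clip $\widetilde\mu$ to $[-\sqrt B,\sqrt B]$. Taking $\varphi$ to be the identity gives $\mathbb E\Delta^2\ge v^2/(v-a)\ge v+a$. With (A.13),
$$n\,\mathbb E(\widetilde\mu-\mu)^2-\mathbb EV\ge u_l\epsilon\eta/2,\qquad \mathbb E(V+\mu^2)\le(2+B)u_l .$$
The lower bound follows from $\eta\ge(\gamma/4)\min(\rho_*,1)$.

For the upper bound, use Theorem 2 with $M=1200$. If $n_T\ge C_\epsilon\log n$, then $\delta_t\le n^{-2}$. Since $u_T\le n$,
$$R\le n^{-2}u_T\,\mathbb E_aY^2\le(V+\mu^2)/n\le\rho_*(V+\mu^2).$$

**Step 5: part (ii).** Suppose such an estimator exists. Pass to a subsequence on which $\rho_*$ is bounded below and $n_T$ is either bounded or divergent.

If $n_T$ is bounded, use a different family. Let $Y=\theta_0+x_1$ on the path and $Y=0$ off it, where $\theta_0\in\{0,1\}$. Include the sign $x_1$ among the predictions at every stage, with fresh signs as the other coordinates. The oracle score is $\theta_0+x_1$, so $V=1$ and (4.3) holds. With probability $(1-n_T/n)^n$, which is bounded below, no unit completes the path. On this event the two laws agree, so the estimator cannot be consistent under both. This family also supplies admissible laws for indices outside any subsequence.

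If $n_T\to\infty$, use the family of Step 1. Then $m,p\to\infty$, $\eta$ is bounded below, and $\mathbb P(|\theta|>1)\to0$. For $|\theta|\le1$, (3.1) and (A.12) give $1/2\le V/u_l\le B$. With $\beta=\operatorname{Cov}_a(x,Y)$, the centered oracle score is
$$W_{l_0-1}\beta^{\mathsf T}x+W_l(Y-\mu-\beta^{\mathsf T}x).$$
Since $|\beta|^2\le B$, its fourth moment is at most $CB^2u_l^3=o(nV^2)$. Every parameter sequence with $|\theta|\le1$ thus satisfies (4.3), and the assumed normal limit is uniform over these parameters.

Take $\varphi(z)=b\tanh(z/b)$ for fixed $b$. The uniform normal limit gives
$$\mathbb E\varphi(\Delta)^2\le\mathbb EV/u_l+o(1),\qquad \mathbb E\{1-\varphi'(\Delta)\}^2\le B/b^2+o(1).$$
For large $b$, (A.13) and (A.14) now imply
$$(v-2\sqrt B/b)^2\le(v-a)(v+a-\epsilon\eta/2)+o(1)\le v^2-\epsilon\eta/4+o(1).$$
Since $\eta$ is bounded below, this fails for sufficiently large $b$. ∎

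### A.7 Proof of Proposition 2

Ignore overflow, whose probability vanishes. Let $r=Y-\widehat g$ and $F=(\mathbb E\|r\|^2)^{1/2}$, which is finite by backward induction. The responses are $y=Y-\mathcal A_0r$, so $r=\mathcal A_0r+(y-\widehat g)$. Apply the learner's guarantee conditionally on the higher cohorts and sum over stages. Lemma 1 gives
$$F\le M^{-1/2}F+(1+\eta)^{1/2}\big(\|Y-g^\circ\|+M^{-1/2}F\big)+\Big(\sum_t\gamma_t\Big)^{1/2}.$$
Thus $F^2\le\|Y-g^\circ\|^2+o(V)$. Convexity gives $\|\widehat g-g^\circ\|^2\le\|r\|^2-\|Y-g^\circ\|^2$, which proves (A.10). Steps 2 and 3 of A.3 complete the proof. ∎

### A.8 Proof of Theorem 4

Let $\mathcal V_0$ be the span of both paths' original controls at stages $t\le t_0$. Let $\mathcal V_a$ and $\mathcal V_b$ be the spans of their later controls. Controls at different stages are orthogonal, being martingale differences. Elements of $\mathcal V_a$ and $\mathcal V_b$ have disjoint supports. The three spaces are therefore orthogonal.

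The two paths have the same weight increments before $t_0$. At $t=t_0$, as noted in JRA's Appendix B,
$$W_t^b-W_{t-1}^b=-(e_t^a/e_t^b)(W_t^a-W_{t-1}^a).$$
Hence the enlarged controls for $\bar a$ span $\mathcal V_0\oplus\mathcal V_a$. By disjoint supports, $W_T^aY$ is orthogonal to $\mathcal V_b$. Its enlarged oracle score is thus its residual after projection onto $\mathcal V_0\oplus\mathcal V_a\oplus\mathcal V_b$. The same holds for $\bar b$, and linearity of projection proves the first claim.

Since $V^a+V^b=O(V_\tau)$, the relations (A.11) hold for the difference of scores with $V_\tau$ in place of $V$. So does (4.3), by
$$(x-y)^2\mathbf 1(|x-y|>s)\le4x^2\mathbf 1(|x|>s/2)+4y^2\mathbf 1(|y|>s/2).$$
Steps 2 and 3 of A.3 give the remaining claims. ∎

### A.9 Proof of Proposition 3

The departure stage $\sigma$ has probabilities $\pi_s=1/(2T)$ for $s\le T$ and $\pi_{T+1}=1/2$, independently of $L_1$. Let $N_{xs}$ count the units with $(L_1,\sigma)=(x,s)$, and put $N_x=\sum_sN_{xs}$. Since $T\log n=o(n)$, Chernoff's bound gives
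$$\max_{x,s}|N_{xs}/(N_x\pi_s)-1|\xrightarrow{p}0. \tag{A.15}$$
We may therefore assume that all cells are nonempty.

The $3T$ controls span exactly the functions $f(x,s)$ with $\sum_s\pi_sf(x,s)=0$ for each $x$. This span contains $W_TY-Y$, so we may replace the response by $Y$. For intercept $m$, the residuals $z_{xs}$ are constrained only by $\sum_s\pi_sz_{xs}=\mathbf 1(x=1)-m$. By Cauchy–Schwarz, their smallest sum of squares is $\sum_x\widetilde N_x\{\mathbf 1(x=1)-m\}^2$, where
$$\widetilde N_x=\Big(\sum_s\frac{\pi_s^2}{N_{xs}}\Big)^{-1}=\frac{N_x^2}{N_x+\chi_x^2},\qquad \chi_x^2=\sum_s\frac{(N_{xs}-N_x\pi_s)^2}{N_{xs}} .$$

By (A.15), $\chi_x^2$ is $1+o_{\mathbb P}(1)$ times Pearson's statistic. Given $N_x$, that statistic has mean $T$ and variance at most $2T+N_x^{-1}\sum_s\pi_s^{-1}$ (Haldane, 1937). Thus $\chi_x^2=T\{1+o_{\mathbb P}(1)\}$ and $\widetilde N_x=N_x-T\{1+o_{\mathbb P}(1)\}$. The fitted intercept is
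$$\frac{\widetilde N_1}{\widetilde N_1+\widetilde N_2+\widetilde N_3}=\frac12+O_{\mathbb P}(n^{-1/2})+\frac T{2n}\{1+o_{\mathbb P}(1)\}.$$
The residual variance is at most one, so the interval has length $O(n^{-1/2})=o(T/n)$. Its coverage tends to zero. ∎
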